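# Aggregation Dispersion Through a Trace Identity: A Short Proof of the Spectral Decay Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep message-passing neural networks (MPNNs) tend to oversmooth: after many rounds of neighborhood averaging, different nodes carry nearly the same representation. Ed-dib and Aboussalah (2026) quantify this effect by the *aggregation dispersion* $\mathcal D_k$, the mean squared Hellinger distance between rows of the $k$-th power of a propagation matrix $\mathbf P$. Their main theorem bounds $\mathcal D_k$ above and below by explicit multiples of $(1-\gamma)^{2k}$, where $\gamma$ is the spectral gap. We obtain both bounds from one elementary trace identity, evaluated at two vectors. We show that: (i) $n\mathcal D_k$ lies between $\frac14$ and $\pi_{\min}^{-1}$ times $\operatorname{tr}\mathbf P^{2k}-1$, by an argument that uses no spectral theory; (ii) this comparison gives the full decay theorem, including repeated eigenvalues, with constants at least as good; and (iii) the resulting bound for contractive MPNNs has a constant that involves no eigenfunctions.

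## 1 Introduction

An MPNN on a graph $G=(V,E)$ with $n$ nodes updates each node from the features of its neighbors. When the update is an average, it is described by a row-stochastic *propagation matrix* $\mathbf P$. Row $v$ of $\mathbf P^k$, the *walk distribution* $p_v^{(k)}$, then records where node $v$ draws its information from after $k$ layers. As these rows approach one another, the network loses its ability to separate nodes, which is one cause of *oversmoothing* (Li et al., 2018; Oono and Suzuki, 2020).

Ed-dib and Aboussalah (2026) measure the remaining spread of the rows by the aggregation dispersion $\mathcal D_k$. Their theoretical analysis contains five theorems. We regard the decay bound, their Theorem 5.3, as the main one: it determines the exact exponential rate of $\mathcal D_k$ for the lazy random walk, and their guarantee for nonlinear networks rests on it. Its two halves are proved separately. The upper bound uses $\chi^2$ contraction. The lower bound expands the transition kernel in eigenfunctions and passes through two auxiliary dispersions.

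Our starting point is that subtracting the same vector $q$ from every row of $\mathbf P^k$ changes the trace of the square in an explicit way:

$$
\operatorname{tr}\bigl[(\mathbf P^k-\mathbf 1q^\top)^2\bigr]
=\bigl(\operatorname{tr}\mathbf P^{2k}-1\bigr)+(1-\mathbf 1^\top q)^2 .
$$

The dispersion is itself a minimum over such vectors $q$. Substituting the minimizer gives the lower bound, and substituting the stationary distribution gives the upper bound.

**Contributions.** *First* (§5.2), we compare $\mathcal D_k$ with $\operatorname{tr}\mathbf P^{2k}-1$ using only row sums, detailed balance, and scalar inequalities. The decay bound follows by counting eigenvalues (Theorem 5.3, proved in Appendix A.4). *Second* (§5.3), we deduce the bound for nonlinear MPNNs with a simpler constant (Theorem 5.7). *Third*, we include short proofs of the other three theorems, so that all five can be checked here. Those three were already elementary, and we claim no new idea for them. Theorem numbers agree with those of Ed-dib and Aboussalah, and none of their results is assumed.

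## 2 Related Work

The proof draws on the literatures on oversmoothing, Markov chain mixing, and eigenvalues of stochastic matrices.

**Oversmoothing.** Oono and Suzuki (2020) showed that graph convolutional layers with suitably bounded weights contract the distance to an invariant subspace. The contraction step in Theorem 5.7 is their argument, in the weighted form used by Ed-dib and Aboussalah (2026). The latter paper is the closest earlier work. It contains the only proofs of the decay bound known to us: one in its Appendix B.4, and a variant with different constants in its Appendix E. Both expand the kernel in eigenfunctions. From that paper we keep the view of $\mathcal D_k$ as a variance, the use of $\sqrt\pi$ as a trial center, and the standard scalar estimates in (1).

**Spectral bounds on mixing.** For a reversible chain, the stationary average of the $\chi^2$ distance to equilibrium equals $\sum_{i\ge2}\lambda_i^{2k}$. This is classical; see Qin et al. (2019, §3) or Diaconis et al. (2025). It is the case $q=\pi$ of the identity above. Another classical argument tests the kernel against one eigenfunction to bound total variation from below (Levin and Peres, 2017, Ch. 12). That argument concerns the worst starting node and does not give the sum over a repeated eigenvalue that Theorem 5.3 requires.

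**Rank-one shifts.** Brauer (1952) showed that a rank-one perturbation along an eigenvector moves one eigenvalue and fixes the others. Our identity is a trace version of this fact, and we verify it directly. Our inequality $\operatorname{tr}\mathbf B^2\le\sum_{v,w}B_{vw}^2$ is an elementary form of the eigenvalue inequality of Schur (1909). Bounding subdominant eigenvalues by norms is also a long-standing theme (Rothblum and Tan, 1985). Our contribution is to identify the free vector in Brauer's shift with the free center in the Hellinger variance, so that one computation gives both bounds.

## 3 Setup

### 3.1 Graphs and the Lazy Walk

Throughout, $G$ is undirected and connected, with $n\ge2$ nodes, adjacency matrix $\mathbf A$, and degree matrix $\mathbf D=\operatorname{diag}(d_v)$. Unless stated otherwise,

$$
\mathbf P=\tfrac12(\mathbf I+\mathbf D^{-1}\mathbf A),\qquad
\pi_v=\frac{d_v}{\sum_u d_u},\qquad
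p_v^{(k)}=[\mathbf P^k]_{v,:}.
$$

The extreme entries of $\pi$ are $\pi_{\min}$ and $\pi_{\max}$.

Since $\mathbf A$ is symmetric, $\operatorname{diag}(\pi)\mathbf P=\mathbf P^\top\operatorname{diag}(\pi)$. Iterating gives *detailed balance* at every depth:

$$
\pi_v[\mathbf P^k]_{vw}=\pi_w[\mathbf P^k]_{wv}.
$$

We use the standard description of the spectrum of the lazy walk (Levin and Peres, 2017, Ch. 12). There are eigenfunctions $f_1\equiv1,f_2,\dots,f_n$, orthonormal for $\langle f,g\rangle_\pi=\sum_v\pi_vf(v)g(v)$, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. Fix any such basis. Let $\gamma=1-\lambda_2$, let $r$ be the multiplicity of $\lambda_2$, and read $0^0$ as $1$.

### 3.2 The Hellinger Distance

For probability vectors $p,p'$, with square roots taken entrywise,

$$
H^2(p,p')=\tfrac12\bigl\|\sqrt p-\sqrt{p'}\bigr\|_2^2=1-\sum_w\sqrt{p_wp'_w}.
$$

The factorization $a-b=(\sqrt a+\sqrt b)(\sqrt a-\sqrt b)$ shows that, for $a,b\in[0,1]$,

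$$
b\,(\sqrt a-\sqrt b)^2\;\le\;(a-b)^2\;\le\;4\,(\sqrt a-\sqrt b)^2. \tag{1}
$$

## 4 The Aggregation Dispersion

**Definition 4.1 (Aggregation dispersion; Ed-dib and Aboussalah, 2026).** For a row-stochastic matrix $\mathbf P$ and an integer $k\ge0$,

$$
\mathcal D_k=\frac1{n^2}\sum_{u,v}H^2\bigl(p_u^{(k)},p_v^{(k)}\bigr).
$$

Like any variance, this quantity is the value of a least-squares problem.

**Lemma 4.2 (Least-squares form).** *With $\mathbf K=\mathbf P^k$,*

$$
n\mathcal D_k=\min_{q\in[0,1]^n}\ \sum_{v,w}\bigl(\sqrt{K_{vw}}-\sqrt{q_w}\bigr)^2. \tag{2}
$$

**Geometric interpretation.** The optimal $\sqrt q$ is the centroid of the unit vectors $\sqrt{p_v^{(k)}}$. It generally lies strictly inside the unit ball, so $q$ need not sum to one. This causes no difficulty, because the missing mass enters the trace identity as a square.

## 5 Theoretical Analysis

We treat the qualitative behavior of $\mathcal D_k$ first, then its decay rate, and then its consequences for learned representations. Complete proofs are in Appendix A.

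### 5.1 Collapse and Monotonicity

**Theorem 5.1 (Collapse).** *Let $\mathbf P^k$ be any row-stochastic matrix. The following are equivalent: $\mathcal D_k=0$; the rows of $\mathbf P^k$ coincide; $\mathbf P^k$ has rank one. When they hold, the rows of $\mathbf P^k\mathbf X$ coincide for every $\mathbf X\in\mathbb R^{n\times d}$. When they fail, and $\mathbf X$ has a Lebesgue density on $\mathbb R^{n\times d}$ with $d\ge1$, the rows of $\mathbf P^k\mathbf X$ are almost surely not all equal.*

**Theorem 5.2 (Monotonicity).** *The sequence $(\mathcal D_k)_{k\ge0}$ is non-increasing for every row-stochastic $\mathbf P$.*

Neither statement says how quickly the rows merge. The main theorem supplies the rate.

### 5.2 Trace Control of the Decay Rate

**Theorem 5.3 (Decay bound).** *For the lazy walk on $G$, put*

$$
T_k=\operatorname{tr}\mathbf P^{2k}-1,\qquad
\sigma_i^2=\frac1n\sum_v\bigl(f_i(v)-\bar f_i\bigr)^2,\qquad
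\bar f_i=\frac1n\sum_vf_i(v).
$$

*Then $\sigma_i^2>0$ for $i\ge2$, and the following hold at every depth $k\ge0$.*

*(i)* **Upper bound:**

$$
\mathcal D_k\;\le\;\frac{T_k}{n\pi_{\min}}\;\le\;\pi_{\min}^{-1}(1-\gamma)^{2k}.
$$

*(ii)* **Lower bound:**

$$
\mathcal D_k\;\ge\;\frac{T_k}{4n}\;\ge\;\frac r{4n}(1-\gamma)^{2k}\;\ge\;\frac{\pi_{\min}}4\Bigl(\sum_{i:\lambda_i=\lambda_2}\sigma_i^2\Bigr)(1-\gamma)^{2k}.
$$

The outermost inequalities are exactly the theorem of Ed-dib and Aboussalah. The intermediate terms strengthen it and show that the eigenfunction variances $\sigma_i^2$ are unnecessary. We mention them only to recover the original statement.

**Comparison with the earlier proof.** The table lists the steps that the trace identity replaces.

| Step | Ed-dib and Aboussalah, Appendix B.4 | Appendix A.4 below |
|---|---|---|
| Link to the spectrum | $L^2(\pi)$ contraction for (i); eigenfunction expansion of the kernel for (ii) | The trace is the sum of the eigenvalues |
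| Upper bound | Pass to densities, contract them, compute the initial $\chi^2$ divergence, and convert to Hellinger distance | Set $q=\pi$ and apply (1) |
| Lower bound | Pass to a Euclidean dispersion, center the kernel expansion, introduce a $\pi$-weighted dispersion, diagonalize it, and convert back | Let $q$ be the minimizer and apply (1) |

**Remark 5.4 (Other operators).** The proof of $T_k\le4n\mathcal D_k$ works for every row-stochastic matrix. The proof of $n\pi_{\min}\mathcal D_k\le T_k$ needs, in addition, only detailed balance for a positive probability vector $\pi$. Neither uses laziness or connectedness.

### 5.3 From the Decay Bound to Representation Dispersion

**Definition 5.5 (Representation dispersion).** If $\mathbf X^{(k)}$ has rows $x_v^{(k)}$ with mean $\bar x^{(k)}$, set

$$
R_k=\frac1n\sum_v\bigl\|x_v^{(k)}-\bar x^{(k)}\bigr\|_2^2 .
$$

**Linear MPNNs.** Without activations, the input features and the weights combine into a single matrix $Z_k$.

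**Theorem 5.6 (Linear MPNNs).** *Suppose $\mathbf X^{(k)}=\mathbf P^kZ_k$, and let $s_k=\min\{\|Z_k^\top z\|_2:\mathbf 1^\top z=0,\ \|z\|_2=1\}$. Then*

$$
\frac{2s_k^2}{n}\,\mathcal D_k^2\;\le\;R_k\;\le\;4\|Z_k\|_{\mathrm{op}}^2\,\mathcal D_k .
$$

*Hence $\mathcal D_k\to0$ forces $R_k\to0$ when $\|Z_k\|_{\mathrm{op}}$ is bounded, and $R_k\to0$ forces $\mathcal D_k\to0$ when $s_k$ is bounded away from zero.*

**Nonlinear MPNNs.** For non-expansive layers, $R_k$ decays at least as fast as $(1-\gamma)^{2k}$. Theorem 5.3(ii) turns this into a bound in terms of $\mathcal D_k$.

**Theorem 5.7 (Nonlinear MPNNs).** *Let $\mathbf X^{(\ell+1)}=\sigma(\mathbf P\mathbf X^{(\ell)}\mathbf W^{(\ell)})$ for $0\le\ell<k$. Assume that $\|\mathbf W^{(\ell)}\|_{\mathrm{op}}\le1$ and that $\sigma$ acts on each row by the same $1$-Lipschitz map. With $\rho=\pi_{\max}/\pi_{\min}$,*

$$
R_k\;\le\;\frac{4n\rho R_0}{r}\,\mathcal D_k .
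$$

Ed-dib and Aboussalah obtain the constant $4\rho R_0/(\pi_{\min}\sigma_2^2)$. Ours is never larger, because $\pi_{\min}\sigma_2^2\le1/n$ by (5) below.

## 6 Conclusion

Up to the factors $\frac14$ and $\pi_{\min}^{-1}$, the quantity $n\mathcal D_k$ equals $\operatorname{tr}\mathbf P^{2k}-1$. This comparison follows from one rank-one shift of $\mathbf P^k$ and contains both halves of the decay theorem. It also removes the eigenfunctions from the constants, both for walk distributions and for the representations of contractive MPNNs.

## A Proofs of main results

The proofs appear in the order of the statements. The main theorem requires only §A.1 and §A.4.

### A.1 Lemma 4.2: least-squares form

*Proof.* For vectors $y_1,\dots,y_n$ with mean $\bar y$, and any vector $c$, expanding the square gives

$$
\sum_v\|y_v-c\|_2^2=\sum_v\|y_v-\bar y\|_2^2+n\|\bar y-c\|_2^2 .
$$

The left side is therefore minimized at $c=\bar y$. Averaging the same equation over $c=y_1,\dots,y_n$ gives

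$$
\frac1{2n}\sum_{u,v}\|y_u-y_v\|_2^2=\sum_v\|y_v-\bar y\|_2^2=\min_c\sum_v\|y_v-c\|_2^2 . \tag{3}
$$

Take $y_v=\sqrt{p_v^{(k)}}$. The left side of (3) is $n\mathcal D_k$. The minimizer $\bar y$ lies in $[0,1]^n$, so it equals $\sqrt q$ for some $q\in[0,1]^n$. ∎

### A.2 Theorem 5.1: collapse

*Proof.* The terms defining $\mathcal D_k$ are non-negative, and they all vanish exactly when the rows coincide. Rows that sum to one are proportional only if they are equal, so this is also equivalent to rank one. Equal rows remain equal after right multiplication by $\mathbf X$.

If instead $p_u^{(k)}\ne p_v^{(k)}$, the equation $(p_u^{(k)}-p_v^{(k)})\mathbf X=0$ defines a proper subspace of $\mathbb R^{n\times d}$. Such a subspace has Lebesgue measure zero. ∎

### A.3 Theorem 5.2: monotonicity

*Proof.* We give the usual proof of the data-processing inequality. For probability row vectors $p,p'$, Cauchy–Schwarz yields

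$$
\sum_w\sqrt{(p\mathbf P)_w(p'\mathbf P)_w}\;\ge\;\sum_w\sum_z\sqrt{p_zp'_z}\,P_{zw}\;=\;\sum_z\sqrt{p_zp'_z}.
$$

Thus $H^2(p\mathbf P,p'\mathbf P)\le H^2(p,p')$. Average this over all pairs of rows of $\mathbf P^k$. ∎

### A.4 Theorem 5.3: decay bound

*Proof.* Write $\mathbf K=\mathbf P^k$. For $q\in[0,1]^n$, let $B_{vw}=K_{vw}-q_w$ and $s=\sum_wq_w$. Every row of $\mathbf K$ sums to one, so multiplying out gives

$$
\sum_{v,w}B_{vw}B_{wv}=\operatorname{tr}\mathbf K^2-2s+s^2=T_k+(1-s)^2. \tag{4}
$$

*Upper bound.* Take $q=\pi$. Then $s=1$, and detailed balance gives $B_{wv}=\pi_vB_{vw}/\pi_w$. By (4), (1), and (2),

$$
T_k=\sum_{v,w}\pi_v\frac{B_{vw}^2}{\pi_w}\;\ge\;\pi_{\min}\sum_{v,w}\bigl(\sqrt{K_{vw}}-\sqrt{\pi_w}\bigr)^2\;\ge\;n\pi_{\min}\mathcal D_k .
$$

*Lower bound.* Take $q$ to be the minimizer in (2). By (4), the inequality $B_{vw}B_{wv}\le\frac12(B_{vw}^2+B_{wv}^2)$, and (1),

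$$
T_k\;\le\;\sum_{v,w}B_{vw}^2\;\le\;4\sum_{v,w}\bigl(\sqrt{K_{vw}}-\sqrt{q_w}\bigr)^2\;=\;4n\mathcal D_k .
$$

*The constants.* Since $T_k=\sum_{i\ge2}\lambda_i^{2k}$, we have

$$
r(1-\gamma)^{2k}\le T_k\le n(1-\gamma)^{2k}.
$$

For $i\ge2$, the function $f_i$ is nonzero and orthogonal to the constants, so it is not constant. Hence

$$
0<\pi_{\min}\sigma_i^2\le\frac{\pi_{\min}}n\sum_vf_i(v)^2\le\frac1n\sum_v\pi_vf_i(v)^2=\frac1n . \tag{5}
$$

Summing (5) over the $r$ indices with $\lambda_i=\lambda_2$ gives the last inequality in (ii). ∎

### A.5 Theorem 5.6: linear MPNNs

*Proof.* Fix $u,v$, and put $\delta=p_u^{(k)}-p_v^{(k)}$ and $h=H^2(p_u^{(k)},p_v^{(k)})$. Summing $(\sqrt a-\sqrt b)^2\le|a-b|$ over coordinates gives $2h\le\|\delta\|_1\le\sqrt n\,\|\delta\|_2$. Summing the right inequality of (1) gives $\|\delta\|_2^2\le8h$. The entries of $\delta$ sum to zero, so

$$
\frac{4s_k^2}{n}\,h^2\;\le\;\|\delta Z_k\|_2^2\;\le\;8\|Z_k\|_{\mathrm{op}}^2\,h .
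$$

Now average over all pairs $(u,v)$. The middle term has mean $2R_k$ by (3). The mean of $h$ is $\mathcal D_k$, and the mean of $h^2$ is at least $\mathcal D_k^2$. This proves both bounds, and the statements about limits follow from them. ∎

### A.6 Theorem 5.7: nonlinear MPNNs

*Proof.* Let $e_\ell=\min_c\sum_v\pi_v\|x_v^{(\ell)}-c\|_2^2$. The minimum is attained at the weighted mean $c=\pi^\top\mathbf X^{(\ell)}$. For this $c$, each column of $\mathbf Y=\mathbf X^{(\ell)}-\mathbf 1c$ lies in the span of $f_2,\dots,f_n$. On that span, $\mathbf P$ has $L^2(\pi)$ operator norm $1-\gamma$.

The map $F(x)=\sigma(x\mathbf W^{(\ell)})$ is $1$-Lipschitz. Using $F(c)$ as a trial center at the next layer,

$$
e_{\ell+1}\le\sum_v\pi_v\bigl\|F([\mathbf P\mathbf X^{(\ell)}]_{v,:})-F(c)\bigr\|_2^2
\le\sum_v\pi_v\bigl\|[\mathbf P\mathbf Y]_{v,:}\bigr\|_2^2
\le(1-\gamma)^2e_\ell .
$$

Bounding the weights inside the minimum and using (3) gives $n\pi_{\min}R_\ell\le e_\ell\le n\pi_{\max}R_\ell$. Therefore $R_k\le\rho R_0(1-\gamma)^{2k}$. Finally, $(1-\gamma)^{2k}\le4n\mathcal D_k/r$ by Theorem 5.3(ii). ∎

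## B Limitations

The two trace bounds differ by the factor $4/\pi_{\min}$, so they determine $\mathcal D_k$ only up to a graph-dependent constant. The proof of Ed-dib and Aboussalah also passes through the upper estimate $\frac1n\sum_v(\pi_v^{-1}-1)(1-\gamma)^{2k}$. That estimate is not part of their Theorem 5.3, and on irregular graphs it can be smaller than our upper bound. We do not revisit their sampling estimator, their extensions to other architectures, or their experiments.
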